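# Shortlist Lottery: Optimal Arm Identification for Bernoulli Bandits Beyond the Corruption Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget arm identification under adversarial corruptions, in the model of Zhong, Cheung and Tan. For independent Bernoulli rewards, we show that a third regime lies between reliable identification and blind guessing, and we determine the optimal performance there.

Let $\gamma$ be the corruption per step. Suppose the agent must return, with probability $1-\delta$, an item whose mean is at most $\epsilon$ below the median. For small $\gamma,\delta$ and $\gamma/(1-\gamma)<\epsilon\le(2-\Omega(1))\gamma$, the necessary and sufficient horizon is

$$
\Theta\!\left(\frac{\gamma^2\log(1/\gamma)}{\mu^4}\cdot\frac{\log(1/\delta)}{\delta}\right),\qquad \mu=(1-\gamma)\epsilon-\gamma ,
$$

provided the number of items is at least of order $\gamma^2\log(1/\gamma)/(\mu^2\delta)$. With fewer items, no horizon suffices.

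For best arm identification, we find the exact limit of the optimal success probability on every Bernoulli instance, at all but finitely many corruption levels. It equals $1/k$, where $k$ is the worst rank that the adversary can impose on the best item. One simple algorithm attains both results.

## 1 Introduction

A website wants to choose one of $L$ advertisements by showing them to $T$ visitors. A fraudster can hijack a fraction $\gamma$ of the visits and dictate the visitor's response to every advertisement. He also knows each visitor's tastes, so he hijacks the visits that suit him best. To promote one poor advertisement over one good one, he waits for visitors who dislike the first and like the second. Each such visit helps him twice, and he closes a gap of $2\gamma$.

Promoting a thousand poor advertisements at once is harder, because almost no visitor dislikes them all. Can the website exploit this, and at what cost?

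Zhong, Cheung and Tan (2021), henceforth ZCT, formulated fixed-budget *best arm identification* (BAI) against this adversary. Their algorithm PSS$(u)$ has optimality gap at most $8\gamma\lceil\log_uL\rceil$, with exponentially small failure probability. They also gave two lower bounds for Bernoulli instances with means $w(1)>w(2)\ge\dots\ge w(L)$:

- If $\gamma$ exceeds twice the smallest gap, every algorithm fails with probability about $1/2$ or more.
- If $\gamma>L\min\{w(1),1-w(L)\}$, no algorithm does better than guessing.

ZCT asked for optimal algorithm-independent attacks. We construct such attacks for Bernoulli instances and give an algorithm that matches them.

**Main Contributions.** Our first result concerns finding an item at most $\epsilon$ below the median. When half of the items are optimal, this is ZCT's task of finding an $\epsilon$-optimal item. The task is easy for $\epsilon>2\gamma$ and hopeless for $\epsilon<\gamma/(1-\gamma)$. In between, we determine the required horizon and number of items up to constants (Theorems 4.1 and 4.3).

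The answer differs from the usual bandit bounds in three ways. The horizon grows as $\delta^{-1}\log(1/\delta)$, instead of polylogarithmically in $1/\delta$. It grows as the inverse *fourth* power of the margin $\mu$. Finally, the task is feasible only when there are *many* items.

Our second result gives the exact asymptotic success probability for BAI on every Bernoulli instance (Theorems 4.2 and 4.4). Suppose all gaps equal a small $\Delta$. At $\gamma=\Delta/2$, the success probability falls from $1$ to order $1/\log(1/\Delta)$. It then stays at that order over a range of $\gamma$ of length proportional to $\Delta$, however large $L$ is. An agent who knows neither the instance nor the corruption budget loses exactly a factor $\sum_{j\le L}1/j$.

**Novelty.** (i) Our main attack lets chance select the items to promote. It waits until a poor item has accumulated a convincing record, and only then disguises it. (ii) A potential argument shows that the agent must spend many pulls to produce more convincing records than the adversary can support. (iii) A rearrangement property of the corrupted means converts any attack that lowers the rank of the best item into an attack on every algorithm.

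**Literature review.** The corruption model is due to Lykouris et al. (2018); see also Gupta et al. (2019). Altschuler et al. (2019) and Mukherjee et al. (2021) study fixed-confidence identification under contamination, where arms are only partially identifiable. Their guarantees have logarithmic dependence on $1/\delta$. Attacks on regret-minimizing algorithms are studied by Jun et al. (2018), Liu and Shroff (2019) and Zeng et al. (2026). To our knowledge, the intermediate regime studied here has not been described before.

Comparing the output with a quantile of the means is standard when there are many items (Chaudhuri and Kalyanakrishnan, 2017; Zhao et al., 2023). Without corruptions, a horizon of order $\log(1/\delta)(\log\log(1/\delta))^2$ is optimal for infinitely many arms (Gong and Sellke, 2023).

Several of our ingredients are known. Conditioning independent bits on an event of probability $\gamma$ moves their mean vector by $O(\sqrt{\log(1/\gamma)})$ in Euclidean norm. This is the level-1 inequality, or Chang's lemma (Talagrand, 1996; Chang, 2002). It also underlies robust mean estimation (Diakonikolas et al., 2016; Steinhardt et al., 2018). Keeping a list when a single answer is unidentifiable is the idea of list-decodable learning (Charikar et al., 2017). Our sampling rule is that of PSS$(L)$, also used by Abbasi-Yadkori et al. (2018). The statistic monitored by our attack is Wald's (1945) likelihood ratio.

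## 2 Problem Setup

Write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\mathrm{kl}$ is the Bernoulli relative entropy.

There are $L\ge2$ items. The rewards $W_t(i)\sim\mathrm{Bern}(w(i))$ are independent over times **and items**, as in the proof of ZCT's Theorem 4.4. For the analysis we index the items so that $w(1)\ge\dots\ge w(L)$, and set $\Delta_{1,i}=w(1)-w(i)$. The agent does not know this order. Each step $t\in[T]$ proceeds as follows.

1. The reward vector $W_t\in\{0,1\}^L$ is drawn.
2. The adversary sees $W_t$ and replaces it by $\tilde W_t=W_t+c_t\in[0,1]^L$.
3. The agent pulls an item $i_t$ and sees only $\tilde W_t(i_t)$.

The adversary knows the instance, the algorithm and the past, but not the agent's current coin flips. He may randomize, and must always satisfy

$$
\sum_{t=1}^T\|c_t\|_\infty\le C=\gamma T .
$$

We call $\gamma\in(0,1)$ the *corruption per step* (CPS). After step $T$ the agent outputs an item $i_{\rm out}$.

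**Finding an acceptable item.** Fix $\epsilon\in(0,1)$. Item $i$ is *acceptable* if $w(i)\ge w(\lceil L/2\rceil)-\epsilon$. Let $\delta^*(L,T,\gamma,\epsilon)$ be the minimax probability of an unacceptable output, over all Bernoulli instances and adversaries. Here the algorithm may know $\gamma$ and $\epsilon$. Define

$$
\mu=(1-\gamma)\epsilon-\gamma,\qquad K=\frac{\gamma^2\log(1/\gamma)}{\mu^2}. \tag{2.1}
$$

The margin $\mu$ is what remains of a gap $\epsilon$ if the adversary overwrites a random fraction $\gamma$ of the steps. We will see that $K$ is the order of the number of poor items he can disguise at once.

**Finding the best item.** For this task we assume $w(1)>w(2)$. Let $W$ have the law of $W_1$. For $\beta\in[0,1]$, define the polytope of *reachable means*

$$
\mathcal X_\beta(w)=\big\{\mathbb E\tilde W:\ \tilde W\in\{0,1\}^L\text{ is coupled with }W,\ \ \mathbb P[\tilde W\ne W]\le\beta\big\}.
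$$

The worst rank of the best item, and the associated thresholds, are

$$
k^*(w,\beta)=\max_{x\in\mathcal X_\beta(w)}|\{j:x_j\ge x_1\}|,\qquad
\gamma_k=\min\{\beta:k^*(w,\beta)\ge k\}.
$$

The minima exist by compactness, and $0=\gamma_1\le\dots\le\gamma_L$. Set $\gamma_{L+1}=\infty$.

## 3 Algorithm

> **Algorithm 1: Shortlist Lottery, SL$(n,\ell)$**
>
> **Input:** horizon $T$, pool size $n\le L$, list size $\ell\le n$.
>
> 1. Draw a uniformly random pool $A\subseteq[L]$ of size $n$.
> 2. At each step, pull a uniformly random item of $A$, independently of the past.
> 3. For $i\in A$, compute $\hat w(i)=\frac nT\sum_{t=1}^T\mathbb I\{i_t=i\}\tilde W_t(i)$.
> 4. Shortlist the $\ell$ items of $A$ with the largest $\hat w(i)$, breaking ties arbitrarily.
> 5. Output a uniformly random shortlisted item.

SL$(L,1)$ is ZCT's PSS$(L)$. The final lottery matters because the adversary can control the first few places of the ranking, but cannot fill a long list with poor items.

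## 4 Main Results

### 4.1 Upper Bounds

**Theorem 4.1.** *Suppose $\mu>0$. Let $k=\lceil4K\rceil\le\ell$ and $n=4\ell\le L$. On every Bernoulli instance and against every adversary, the output of* SL$(n,\ell)$ *is unacceptable with probability at most*

$$
\frac{4K}{\ell}+e^{-n/8}+2\exp\left[-k\left(\frac{T\mu^2}{128n}-2\log\frac{en}{k}\right)\right].
$$

*In particular, if $K\ge1$ and $\delta\in(0,1)$, then $\delta^*\le\delta$ whenever*

$$
L\ge\frac{80K}{\delta}\qquad\text{and}\qquad T\ge31000\,\frac{K}{\mu^2}\cdot\frac{\log(44/\delta)}{\delta}.
$$

The first term does not decrease with $T$. Theorem 4.3 shows that this is unavoidable.

**Theorem 4.2.** *Let $w(1)>w(2)$, $k\in[L]$ and $\gamma<\gamma_{k+1}$. There is $\xi=\xi(w,\gamma,k)>0$ such that, against every adversary,* SL$(L,k)$ *satisfies*

$$
\mathbb P[i_{\rm out}=1]\ge\frac1k\left[1-2\binom{L-1}{k}\exp\Big(-\frac{T\xi^2}{32L}\Big)\right].
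$$

### 4.2 Lower Bounds

**Corruption strategy against finding an acceptable item.** The next theorem is our main result. We have not optimized its constants.

**Theorem 4.3.** *Fix $\zeta\in(0,1)$ and set $\kappa=10^{-8}\zeta^3$. Assume*

$$
0<\gamma\le10^{-6}\zeta^4,\qquad \frac{\gamma}{1-\gamma}<\epsilon\le(2-\zeta)\gamma,\qquad 0<\delta\le10^{-3}.
$$

*Suppose that*

$$
L\le\kappa\,\frac K\delta\qquad\text{or}\qquad T\le\kappa\,\frac{K}{\mu^2}\cdot\frac{\log(1/\delta)}{\delta}.
$$

*Then for every algorithm there are a Bernoulli instance with at least $\lceil L/2\rceil$ optimal items and an adversary with budget $\gamma T$ such that $\mathbb P[\Delta_{1,i_{\rm out}}>\epsilon]>\delta$.*

In this range $\mu<\gamma$, so $K\ge\log(1/\gamma)\ge1$. Theorems 4.1 and 4.3 therefore match up to factors that depend only on $\zeta$. The ties in the hard instance are inessential: for a fixed algorithm and attack rule, the law of the output is continuous in $w$.

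The two neighboring regimes are elementary. Let $L_\epsilon=|\{i:\Delta_{1,i}\le\epsilon\}|$.

**Proposition 4.1.**

*(a) If $\epsilon>2\gamma$, a horizon of order $\log^2(2/\delta)/(\epsilon-2\gamma)^2$ ensures $\delta^*\le\delta$, for every $L$.*

*(b) If $\gamma>\Delta_{1,L}/(1+\Delta_{1,L})$, then for every algorithm some relabeling of $w$ and some attack force $\mathbb P[\Delta_{1,i_{\rm out}}>\epsilon]\ge1-L_\epsilon/L-e^{-\Omega(T)}$. Consequently, if $\mu<0$, then $\delta^*\to\lfloor L/2\rfloor/L$ as $T\to\infty$.*

Part (b) reaches the conclusion of ZCT's Theorem 4.4 with a budget at least $L$ times smaller.

*Table 1: Finding an acceptable item, for small $\gamma$ and $\delta$.*

| Accuracy | Horizon | Items needed |
|---|---|---|
| $\epsilon>2\gamma$ | $O\big(\log^2(1/\delta)/(\epsilon-2\gamma)^2\big)$ | any number |
| $\frac{\gamma}{1-\gamma}<\epsilon\le(2-\zeta)\gamma$ | $\Theta_\zeta\Big(\frac{\gamma^2\log(1/\gamma)}{\mu^4}\cdot\frac{\log(1/\delta)}{\delta}\Big)$ | $\Theta_\zeta\Big(\frac{\gamma^2\log(1/\gamma)}{\mu^2\delta}\Big)$ or more |
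| $\epsilon<\frac{\gamma}{1-\gamma}$ | guessing is asymptotically optimal | not applicable |

**Corruption strategy against BAI.** The following bound holds even if the algorithm knows $\gamma$ and knows $w$ up to relabeling.

**Theorem 4.4.** *Let $w(1)>w(2)$, $k\in[L]$ and $\gamma>\gamma_k$. For every algorithm there are a relabeling of $w$ and an adversary with budget $\gamma T$ under which the best item is output with probability at most*

$$
\frac1k+\exp\big(-2T(\gamma-\gamma_k)^2\big).
$$

*Hence, for $\gamma\notin\{\gamma_2,\dots,\gamma_L\}$, the optimal worst-case success probability converges to $1/k^*(w,\gamma)$ as $T\to\infty$.*

In particular, $\gamma_L$ is the exact threshold at which BAI reduces to guessing. We next locate the thresholds.

**Proposition 4.2.**

*(a) We have $\gamma_2=\Delta_{1,2}/2$, and $\Delta_{1,k}/2\le\gamma_k\le\Delta_{1,k}/(2-w(k))$ for $2\le k\le L$.*

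*(b) Fix $p\in(0,1)$ and $\theta\in(1-p,1)$. Let $w=(p+\Delta,p,\dots,p)$ and $\gamma=\Delta/(1+\theta)$. Then*

$$
k^*(w,\gamma)\le1+\frac{\log(1/\gamma)}{\mathrm{kl}(\theta,1-p)} .
$$

*Moreover, as $\Delta\to0$, uniformly in $L$,*

$$
k^*(w,\gamma)=(1+o(1))\min\left\{L,\ \frac{\log(1/\Delta)}{\mathrm{kl}(\theta,1-p)}\right\}.
$$

Part (b) covers the whole interval $\Delta/2<\gamma<\Delta/(2-p)$. On that interval, the adversary can make the observations look like an uncorrupted instance in which item 2 is best (Appendix B.8). The success probability of PSS$(u)$ then tends to zero, whereas that of SL stays bounded below independently of $L$.

**Unknown corruption budget.** The best list size depends on $w$ and $\gamma$. Consider an algorithm that knows only $L$ and $T$. Call it *$\alpha$-competitive* if its worst-case success probability is at least $\alpha/k^*(w,\gamma)-o(1)$ for every fixed $w$ and $\gamma$.

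**Proposition 4.3.** *The largest achievable $\alpha$ is $1/\mathsf H_L$, where $\mathsf H_L=\sum_{j=1}^L1/j$. It is attained by running Algorithm 1 with $n=L$ and outputting the item of empirical rank $j$ with probability $1/(j\mathsf H_L)$.*

The proof is a harmonic-sum argument in the spirit of Carpentier and Locatelli (2016).

## 5 Proof Sketch

We state the main lemmas here. Complete proofs are in Appendix B.

**What the adversary can reach.** For $\lambda\in\mathbb R^L$, with positive and negative parts $\lambda^+$ and $\lambda^-$, let

$$
h_{w,\beta}(\lambda)=\max_{x\in\mathcal X_\beta(w)}\langle\lambda,x\rangle,
$$

$$
V_\lambda=\|\lambda^+\|_1-\langle\lambda,W\rangle=\sum_i\big[\lambda_i^+(1-W(i))+\lambda_i^-W(i)\big].
$$

Thus $V_\lambda$ is the most that one overwrite can add to $\langle\lambda,W\rangle$.

**Lemma 5.1.** *Let $\beta\in(0,1]$, and let $f$ range over functions $\{0,1\}^L\to[0,1]$ with $\mathbb Ef(W)=\beta$. Then*

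$$
h_{w,\beta}(\lambda)=\langle\lambda,w\rangle+\max_f\mathbb E[f(W)V_\lambda], \tag{5.1}
$$

$$
h_{w,\beta}(\lambda)=\|\lambda^+\|_1+\min_{z\ge0}\big\{\beta z-\mathbb E\min(V_\lambda,z)\big\}, \tag{5.2}
$$

$$
h_{w,\beta}(\lambda)\le\langle\lambda,w\rangle+\beta\,\mathbb EV_\lambda+\beta\|\lambda\|_2\sqrt{\tfrac12\log(1/\beta)}. \tag{5.3}
$$

Equation (5.2) is the Rockafellar–Uryasev (2000) formula for a tail mean, and (5.3) is the level-1 inequality. The last term of (5.3) measures the benefit of seeing the rewards before choosing when to attack. It is small when $\lambda$ is spread over many items.

**Concentration.** Adaptive and fractional corruptions cannot do noticeably better.

**Lemma 5.2.** *Condition on the pool $A$. Let $\lambda$ be supported on $A$, with $\|\lambda\|_1\le2$ and $\|\lambda\|_\infty\le1/m$, where $1\le m\le n$. For every adversary and every $\xi\in(0,1]$,*

$$
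\mathbb P\big[\langle\lambda,\hat w\rangle\ge h_{w,\gamma}(\lambda)+\xi\big]\le2\exp\Big(-\frac{Tm\xi^2}{32n}\Big).
$$

Both upper bounds follow from these two lemmas and a union bound.

**An ideal attack.** Fix $q\in(0,1/4]$, $3/4\le b<a\le1-q/2$ and $R>2$. Put $d=a-b$, and consider the following experiment.

- Each item is independently *bad* with probability $1/12$, and *good* otherwise.
- Each item has a score $\rho_i$, initially $1$. When an unmarked item is pulled, its score is multiplied by $a/b$ if the observation is $1$, and by $(1-a)/(1-b)$ if it is $0$.
- Once $\rho_i\ge R$, item $i$ is *marked* and its score is frozen.
- Unmarked bad items return $\mathrm{Bern}(b)$. All other items return $\mathrm{Bern}(a)$.

Pulling a marked item reveals nothing, so the agent never becomes very confident that any item is good.

Let $N$ be the final number of marked items. Let $\mathcal E_k$ be the event that the output is bad, at most $\lfloor L/2\rfloor$ items are bad, and at most $k$ bad items are marked.

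**Lemma 5.3.** *For every algorithm and every integer $k\ge1$,*

$$
\mathbb EN\le\min\Big\{L,\ \frac{3Td^2}{q^2\log(R/2)}\Big\},
$$

$$
\mathbb P[\mathcal E_k]\ge\frac1{23R}\Big(\frac34-\frac{\mathbb EN}{11Rk}\Big),\qquad
\mathbb P[\mathcal E_0]\ge\frac1{23R}\Big(\frac34-\mathbb EN\Big).
$$

**Implementing the attack.** The next lemma realizes one step of this experiment.

**Lemma 5.4.** *Let $q\in(0,1/4]$. Let bad items have mean $1-q$ and good items have mean $1-q+\Delta$. For $\beta\in[0,1)$ put*

$$
a=(1-\beta)(1-q+\Delta),\qquad b=1-q+\beta q,
$$

*and assume $d=a-b>0$. Let $J$ be a set of $j$ bad items. If $j\ge1$, assume also that $\beta>0$, that $\theta:=q+d/\beta\le1$, and that*

$$
\mathbb P[\mathrm{Bin}(j,q)\ge\theta j]\ge\beta. \tag{5.4}
$$

*Then there is a rule that overwrites the reward vector with probability $\beta$, after which good items and items of $J$ are $\mathrm{Bern}(a)$ and the other bad items are $\mathrm{Bern}(b)$.*

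*Moreover, for all $j\ge1$ and $\theta\in[q,1]$,*

$$
\mathbb P[\mathrm{Bin}(j,q)\ge\theta j]\ge q^2\exp\Big(-\frac{j(\theta-q)^2}{q(1-q)}\Big). \tag{5.5}
$$

We take $\beta\approx\gamma$, $d\asymp\mu$ and $R\asymp1/\delta$. The adversary can then support of order $K$ marked bad items. Only a fraction of order $\delta$ of the marked items are bad, so the agent must mark of order $K/\delta$ items to overwhelm him. Each mark costs of order $\log(1/\delta)/\mu^2$ pulls. The product of these two quantities is the bound in Theorem 4.3.

**From ranks to indistinguishability.** Theorem 4.4 rests on the fact that any item that looks at least as good as the best item could itself be the best.

**Lemma 5.5.** *Let $\beta\in(0,1]$ and $x\in\mathcal X_\beta(w)$. Suppose $w(i)\ge w(j)$ and $x_i\le x_j$. If $w'$ is obtained from $w$ by exchanging coordinates $i$ and $j$, then $x\in\mathcal X_\beta(w')$.*

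## 6 Numerical Example and Conclusion

Take $w=(0.51,0.5,\dots,0.5)$ with $L$ large. For $\gamma<0.005$ the best item can be identified reliably.

At $\beta=0.005$, a group of $m$ rivals can catch item 1 only if every overwrite occurs when item 1 shows $1$ and all $m$ rivals show $0$. This is possible exactly when $0.51\cdot2^{-m}\ge0.005$, that is, when $m\le6$. So the optimal success probability jumps from $1$ to exactly $1/7$. At $\gamma=0.006$ it is still at least $1/91$, by Proposition 4.2(b). For $\gamma>1/150$ it is $1/L$.

**Summary and Future Work.** For independent Bernoulli rewards, substantial information survives beyond the corruption threshold. A lottery over a shortlist extracts it at optimal cost. Some assumption on the rewards is necessary: if they are the constants $1/2\pm\gamma$, the adversary erases a gap of $2\gamma$ for all items at once.

The constants in Theorem 4.3 deteriorate as $\epsilon$ approaches $2\gamma$, and the precise rate at that edge remains open. We also leave open the optimal horizon when the median is replaced by a small top quantile, where adaptive sampling may help.

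## A Useful Theorems

**Theorem A.1 (Hoeffding, 1963).** *The average of $n$ independent variables, each in an interval of length $r$, exceeds its mean by $s$ with probability at most $e^{-2ns^2/r^2}$. The same bound holds for the lower tail and for sampling without replacement. A centered variable $X$ in such an interval satisfies $\mathbb Ee^{\eta X}\le e^{\eta^2r^2/8}$.*

**Theorem A.2 (Chernoff and Cramér).** *For $0<p<\theta<1$,*

$$
\mathbb P[\mathrm{Bin}(n,p)\ge\theta n]\le e^{-n\,\mathrm{kl}(\theta,p)}\le e^{-n(\theta-p)^2/(2\theta)}.
$$

*For fixed $p$ and $\theta$, the left side equals $e^{-n\,\mathrm{kl}(\theta,p)+o(n)}$.*

**Theorem A.3 (Greenberg and Mohri, 2014).** *If $n\theta>1$, then $\mathbb P[\mathrm{Bin}(n,\theta)\ge n\theta]>1/4$.*

## B Proofs of Main Results

### B.1 Proof of Lemma 5.1

(i) Given a coupling, let $f(W)=\mathbb P[\tilde W\ne W\mid W]$. The gain in $\mathbb E\langle\lambda,\tilde W\rangle$ is at most $\mathbb E[fV_\lambda]$. Overwriting by $(\mathbb I\{\lambda_i>0\})_i$ with probability $f(W)$ attains this gain. Since $V_\lambda\ge0$, we may increase $f$ until $\mathbb Ef=\beta$. This proves (5.1).

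(ii) For every $z\ge0$,

$$
\mathbb E[fV_\lambda]\le\beta z+\mathbb E(V_\lambda-z)^+.
$$

Choose $z\ge0$ with $\mathbb P[V_\lambda>z]\le\beta\le\mathbb P[V_\lambda\ge z]$. Equality then holds for a feasible $f$ that equals $1$ on $\{V_\lambda>z\}$ and $0$ on $\{V_\lambda<z\}$. Substituting $\langle\lambda,w\rangle=\|\lambda^+\|_1-\mathbb EV_\lambda$ gives (5.2).

(iii) The function $f/\beta$ is a probability density bounded by $1/\beta$. For $\eta>0$, Jensen's inequality, independence across items and Theorem A.1 give

$$
\eta\,\mathbb E\Big[\frac f\beta(V_\lambda-\mathbb EV_\lambda)\Big]
\le\log\frac{\mathbb Ee^{\eta(V_\lambda-\mathbb EV_\lambda)}}{\beta}
\le\frac{\eta^2\|\lambda\|_2^2}{8}+\log\frac1\beta .
$$

Optimizing over $\eta$ proves (5.3). ∎

### B.2 Proof of Lemma 5.2

(i) Let $V_t\in[0,2]$ be $V_\lambda$ evaluated at $W_t$. A reward of $1$ can only be lowered, and a reward of $0$ can only be raised. Hence $\langle\lambda,c_t\rangle\le\|c_t\|_\infty V_t$.

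Let $z$ attain the minimum in (5.2) with $\beta=\gamma$. Since $\|c_t\|_\infty\le1$,

$$
\langle\lambda,\tilde W_t\rangle
\le\langle\lambda,W_t\rangle+z\|c_t\|_\infty+(V_t-z)^+
=\|\lambda^+\|_1+z\|c_t\|_\infty-\min(V_t,z).
$$

By the budget constraint, on every sample path,

$$
\frac1T\sum_t\langle\lambda,\tilde W_t\rangle
\le h_{w,\gamma}(\lambda)+\mathbb E\min(V_\lambda,z)-\frac1T\sum_t\min(V_t,z).
$$

The $V_t$ are i.i.d. By Theorem A.1, the right side is at least $h_{w,\gamma}(\lambda)+\xi/2$ with probability at most $e^{-T\xi^2/8}$.

(ii) Put $Y_t=n\lambda_{i_t}\tilde W_t(i_t)$, so that $\langle\lambda,\hat w\rangle=\frac1T\sum_tY_t$. Condition on everything before the pull at step $t$, including $\tilde W_t$. Then $Y_t$ has mean $\langle\lambda,\tilde W_t\rangle$ and second moment at most $n\|\lambda\|_2^2\le2n/m$. Also $|Y_t|\le n/m$.

Take $\eta=m\xi/(8n)$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the conditional expectation of $\exp[\eta(Y_t-\langle\lambda,\tilde W_t\rangle)]$ is at most $e^{2\eta^2n/m}$. Therefore

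$$
\mathbb P\Big[\frac1T\sum_t\big(Y_t-\langle\lambda,\tilde W_t\rangle\big)\ge\frac\xi2\Big]
\le e^{-T\eta\xi/2+2T\eta^2n/m}=e^{-Tm\xi^2/(32n)}.
$$

Adding the two probabilities proves the lemma. ∎

### B.3 Proofs of Theorems 4.1 and 4.2

**Theorem 4.1.** Call items $1,\dots,\lceil L/2\rceil$ the *top* items. By Theorem A.1, the pool contains at least $\ell=n/4$ top items, except with probability $e^{-n/8}$. Fix such a pool.

Suppose the shortlist contains a set $B$ of $k$ unacceptable items. Then it omits a set $G$ of $k$ top items of the pool. For $\lambda=(\mathbf 1_B-\mathbf 1_G)/k$, we have $\langle\lambda,\hat w\rangle\ge0$.

For any fixed such pair $(B,G)$, put $D=-\langle\lambda,w\rangle>\epsilon$. Then $\mathbb EV_\lambda=1+D$ and $\|\lambda\|_2^2=2/k$. By (5.3),

$$
h_{w,\gamma}(\lambda)\le\gamma-(1-\gamma)D+\gamma\sqrt{\frac{\log(1/\gamma)}k}
\le-\mu+\mu\sqrt{K/k}\le-\frac\mu2 .
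$$

Apply Lemma 5.2 with $m=k$ and $\xi=\mu/2$, and sum over at most $(en/k)^{2k}$ pairs. This gives the third term of the bound. Outside these events, the shortlist has at most $k-1<4K$ unacceptable items, which gives the first term.

For the last assertion, take $\ell=\lceil3k/\delta\rceil$. Then $k\le5K$ and

$$
12/\delta\le n\le16k/\delta\le80K/\delta .
$$

So $en/k\le44/\delta$ and $T\mu^2/(128n)\ge3\log(44/\delta)$. The three terms are at most $\delta/3$, $\delta/4$ and $\delta/22$. ∎

**Theorem 4.2.** The case $k=L$ is trivial. Otherwise, fix a set $B\subseteq[L]\setminus\{1\}$ of size $k$. Since $\gamma<\gamma_{k+1}$ and $\mathcal X_\gamma(w)$ is compact,

$$
\xi_B:=-\max_{x\in\mathcal X_\gamma(w)}\ \min_{j\in B}\,(x_j-x_1)\in(0,1].
$$

By the minimax theorem, some probability vector $\pi_B$ on $B$ satisfies $h_{w,\gamma}(\pi_B-e_1)=-\xi_B$, where $e_1$ is the first unit vector.

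If item 1 is not shortlisted, then $\langle\pi_B-e_1,\hat w\rangle\ge0$ for some $B$. Apply Lemma 5.2 with $m=1$ and $\xi=\min_B\xi_B$, and sum over $B$. If item 1 is shortlisted, it is output with probability $1/k$. ∎

### B.4 Proof of Lemma 5.3

(i) Let $\psi(y)=\log\cosh y$. It satisfies

$$
\psi\ge0,\qquad \psi(0)=0,\qquad |\psi'|\le1,\qquad \psi''\le1,\qquad \psi(y)\ge y-\log2 .
$$

Consider the potential $\Psi=\sum_i\psi(\log\rho_i)$, which starts at zero. Pulling a marked item leaves it unchanged. Pulling an unmarked item changes that item's log-score by

$$
I_1=\log\frac ab\qquad\text{or}\qquad I_0=\log\frac{1-a}{1-b}.
$$

Both have absolute value at most $2d/q$.

Given the labels and the past, the mean of this increment is $\mathrm{kl}(a,b)$ or $-\mathrm{kl}(b,a)$. Furthermore,

$$
\mathrm{kl}(a,b)+\mathrm{kl}(b,a)=d(I_1-I_0)\le4d^2/q\le d^2/q^2 .
$$

By Taylor's theorem, each pull increases $\mathbb E\Psi$ by at most $d^2/q^2+\frac12(2d/q)^2=3d^2/q^2$. At the end, $\Psi\ge N\log(R/2)$. Together with $N\le L$, this proves the bound on $\mathbb EN$.

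(ii) Let $\mathcal H$ consist of the agent's random seed and all observations. It determines the scores, the marks and the output.

Fix the seed and a sequence of observations. Its probability when the set of bad items is $B$ equals its probability when no item is bad, multiplied by $\prod_{i\in B}\rho_i^{-1}$. Here $\rho_i$ is the final score. Indeed, the two laws differ only on pulls of unmarked items of $B$, and these are exactly the pulls that enter those items' scores.

Consequently the labels are independent given $\mathcal H$, and

$$
\mathbb P[i\text{ is bad}\mid\mathcal H]=\frac1{1+11\rho_i}.
$$

Every score is at most $Ra/b\le2R$, so this probability is always at least $1/(23R)$. For a marked item it is at most $1/(11R)$.

(iii) Let $N_{\rm b}$ be the number of bad items and $N_{\rm mb}$ the number of marked bad items. By Markov's inequality and $\lfloor L/2\rfloor\ge L/3$,

$$
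\mathbb P\big[N_{\rm b}\ge\lfloor L/2\rfloor\big]\le\frac14,\qquad
\mathbb P[N_{\rm mb}\ge k]\le\frac{\mathbb EN}{11Rk}.
$$

Let $\mathcal F$ be the event that, among the items other than $i_{\rm out}$, fewer than $\lfloor L/2\rfloor$ are bad and fewer than $k$ are both marked and bad. Then

$$
\mathbb P[\mathcal F]\ge\frac34-\frac{\mathbb EN}{11Rk}.
$$

Given $\mathcal H$, the event $\mathcal F$ is independent of the label of $i_{\rm out}$. Since $\mathcal F\cap\{i_{\rm out}\text{ is bad}\}\subseteq\mathcal E_k$, we obtain $\mathbb P[\mathcal E_k]\ge\mathbb P[\mathcal F]/(23R)$.

For $\mathcal E_0$, replace the second requirement of $\mathcal F$ by $N=0$. This requirement is determined by $\mathcal H$ and fails with probability at most $\mathbb EN$. The same argument applies. ∎

### B.5 Proof of Lemma 5.4

(i) An overwrite sets all good rewards to $0$ and all bad rewards to $1$. It is performed with a probability $f$ that depends only on the rewards in $J$ and satisfies $\mathbb Ef=\beta$. By independence across items, the good items then have mean $a$, and the bad items outside $J$ have mean $b$. If $j=0$, take $f\equiv\beta$.

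Suppose $j\ge1$. Let $\bar Z$ be the fraction of zeros among the rewards in $J$. If $f$ is a function of $\bar Z$, symmetry shows that each item of $J$ has corrupted mean $1-q+\mathbb E[f\bar Z]$. Consider

$$
f_0\equiv\beta,\qquad f_1=\frac{\beta\,\mathbb I\{\bar Z\ge\theta\}}{\mathbb P[\bar Z\ge\theta]}.
$$

Both have mean $\beta$, and both take values in $[0,1]$ by (5.4). Also

$$
\mathbb E[f_0\bar Z]=\beta q\le\beta\theta\le\mathbb E[f_1\bar Z].
$$

Some convex combination $f$ therefore has $\mathbb E[f\bar Z]=\beta\theta$. It gives each item of $J$ the mean $1-q+\beta\theta=b+d=a$.

(ii) We have $\mathbb P[\mathrm{Bin}(j,\theta)\ge\theta j]\ge q$. If $j\theta>1$, this follows from Theorem A.3. Otherwise a single success suffices, and this has probability at least $\theta\ge q$.

The likelihood ratio of $\mathrm{Bern}(\theta)^{\otimes j}$ to $\mathrm{Bern}(q)^{\otimes j}$ has second moment $\big(1+\frac{(\theta-q)^2}{q(1-q)}\big)^j$ under the latter law. By Cauchy–Schwarz,

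$$
q^2\le\mathbb P[\mathrm{Bin}(j,q)\ge\theta j]\cdot\exp\Big(\frac{j(\theta-q)^2}{q(1-q)}\Big),
$$

which is (5.5). ∎

### B.6 Final steps to prove Theorem 4.3

(i) *Parameters.* Set

$$
q=\frac\zeta4,\qquad \Delta=\epsilon+q\mu,\qquad R=\frac1{100\delta},\qquad
s=\sqrt{\frac{2\gamma\log(1/\delta)}T},\qquad \beta=(\gamma-s)^+ .
$$

Bad items have mean $1-q$ and good items have mean $1-q+\Delta$. Since $0<\mu<\gamma\le q^4$,

$$
\epsilon<\Delta\le(2-3q)\gamma\le q/2 .
$$

Define $a,b,d$ as in Lemma 5.4. Then

$$
d=(1-\beta)\Delta-\beta=\mu+(1-\gamma)q\mu+(\gamma-\beta)(1+\Delta),
$$

so $0<d\le2\mu+2s$ and $3/4\le b<a\le1-q/2$.

Since $\delta\le10^{-3}$, we have $\log(R/2)\ge\frac15\log(1/\delta)$. Lemma 5.3 gives

$$
\mathbb EN\le\min\Big\{L,\ \frac{15\,Td^2}{q^2\log(1/\delta)}\Big\}. \tag{B.1}
$$

(ii) *Choice of $k$.* We find an integer $k\ge0$ such that Lemma 5.4 applies to every $j\le k$ and, in the ideal experiment,

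$$
\mathbb P[\mathcal E_k]\ge\frac1{46R}>2\delta. \tag{B.2}
$$

**Case 1: $s>q\mu$.** Take $k=0$. Here $d\le2.5s/q$, so (B.1) gives $\mathbb EN\le188\gamma/q^4\le1/4$. Lemma 5.3 yields (B.2).

**Case 2: $s\le q\mu$.** Now $d\le2.5\mu$ and $\beta\ge(1-q)\gamma$. Since $d\le\Delta-\beta$,

$$
\theta=q+\frac d\beta\le q+\frac{2-3q}{1-q}-1=q+\frac{1-2q}{1-q}\le1 .
$$

Using $q\le1/4$, we also have

$$
\frac{(\theta-q)^2}{q(1-q)}\le\frac{15\mu^2}{q\gamma^2}.
$$

For $1\le j\le qK/30$, inequality (5.5) therefore gives

$$
\mathbb P[\mathrm{Bin}(j,q)\ge\theta j]\ge q^2\sqrt\gamma\ge\gamma\ge\beta .
$$

For $j=1$, the same probability equals $q\ge\beta$. Hence Lemma 5.4 applies to all $j\le k$, where

$$
k=\max\{1,\lfloor qK/30\rfloor\}\ge qK/60 .
$$

By (B.1), either hypothesis of the theorem implies

$$
\mathbb EN\le\frac{100\kappa K}{q^2\delta}\le\frac{qK}{3000\delta}\le2Rk .
$$

Since $3/4-2/11>1/2$, Lemma 5.3 again yields (B.2).

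(iii) *The adversary.* Draw the labels as in the ideal experiment. The adversary knows the past pulls and corrupted rewards, so he can compute the scores. At each step he applies Lemma 5.4, with $J$ the current set of marked bad items. If $|J|$ exceeds $k$, he stops corrupting.

First ignore the budget. Given the past, the pull is independent of the current corrupted vector. So, as long as $|J|\le k$, each observation has the conditional law prescribed by the ideal experiment. Marks are never removed, so $\mathcal E_k$ has the same probability as in that experiment.

Each step is overwritten with conditional probability at most $\beta$, and an overwrite costs at most $1$. The total cost is therefore stochastically dominated by $\mathrm{Bin}(T,\beta)$. If $\beta=0$, the cost is zero. Otherwise, Theorem A.2 shows that it exceeds $\gamma T$ with probability at most $e^{-Ts^2/(2\gamma)}=\delta$.

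Now let the adversary also stop before any overwrite that would exceed the budget. This is a legal adversary. By (B.2), $\mathcal E_k$ still has probability greater than $\delta$.

Averaging over the labels, there is a fixed labeling with at most $\lfloor L/2\rfloor$ bad items under which the output is bad with probability greater than $\delta$. On that instance, every bad item has gap $\Delta>\epsilon$. ∎

### B.7 Proofs of Lemma 5.5 and Theorem 4.4

**Lemma 5.5.** Since $\mathcal X_\beta(w')$ is compact and convex, it suffices to show that $\langle\lambda,x\rangle\le h_{w',\beta}(\lambda)$ for every $\lambda$. Let $\lambda'$ be $\lambda$ with coordinates $i$ and $j$ exchanged.

If $\lambda_i\ge\lambda_j$, then $\langle\lambda'-\lambda,x\rangle=(\lambda_i-\lambda_j)(x_j-x_i)\ge0$. Hence

$$
\langle\lambda,x\rangle\le\langle\lambda',x\rangle\le h_{w,\beta}(\lambda')=h_{w',\beta}(\lambda).
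$$

Suppose instead that $\lambda_i<\lambda_j$. Passing from $w$ to $w'$ moves probability $w(i)-w(j)$ from $(W(i),W(j))=(1,0)$ to $(0,1)$. It leaves the probabilities of $(0,0)$ and $(1,1)$ unchanged. The other coordinates are independent of this pair, so $V_\lambda$ decreases stochastically. By (5.2),

$$
h_{w',\beta}(\lambda)\ge h_{w,\beta}(\lambda)\ge\langle\lambda,x\rangle .
$$

∎

**Theorem 4.4.** The case $k=1$ is trivial. Otherwise, choose $x\in\mathcal X_{\gamma_k}(w)$ and a set $J$ of $k$ items with $x_j\ge x_1$ for all $j\in J$.

For $j\in J$, let $w^{(j)}$ be $w$ with coordinates $1$ and $j$ exchanged. Item $j$ is the unique best item of $w^{(j)}$. By Lemma 5.5, $x\in\mathcal X_{\gamma_k}(w^{(j)})$.

On $w^{(j)}$, let the adversary apply the corresponding coupling independently at every step. Ignoring the budget, each pull of any item $i$ returns a fresh $\mathrm{Bern}(x_i)$ variable. The output thus has the same law on all $k$ instances. Some $j\in J$ is output with probability at most $1/k$.

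Stopping the attack before the budget is exceeded changes this probability by at most

$$
\mathbb P[\mathrm{Bin}(T,\gamma_k)>\gamma T]\le e^{-2T(\gamma-\gamma_k)^2}.
$$

For the last assertion, take $k=k^*(w,\gamma)$. Then $\gamma_k<\gamma<\gamma_{k+1}$, and Theorem 4.2 gives the matching bound. ∎

### B.8 Proofs of Propositions 4.1–4.3

**Proposition 4.1.** (a) Run SL$(n,1)$ with $n=\min\{L,\lceil\log_2(2/\delta)\rceil\}$. Except with probability $\delta/2$, the pool contains a top item $i$. For each unacceptable $j$ in the pool, $h_{w,\gamma}(e_j-e_i)\le2\gamma-\epsilon$. By Lemma 5.2, the failure probability is at most

$$
\frac\delta2+2n\exp\Big(-\frac{T(\epsilon-2\gamma)^2}{32n}\Big).
$$

(b) We may assume $\Delta_{1,L}>0$. With probability $\beta=\Delta_{1,L}/(1+\Delta_{1,L})$, independently of the rewards, replace each reward $W_t(i)$ by a $\mathrm{Bern}(\Delta_{1,i}/\Delta_{1,L})$ variable. Every item then has mean $w(1)/(1+\Delta_{1,L})$.

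Under a uniformly random relabeling, the output is $\epsilon$-optimal with probability $L_\epsilon/L$. Enforcing the budget changes this by at most $e^{-2T(\gamma-\beta)^2}$.

If $\mu<0$, apply this to an instance with $\lceil L/2\rceil$ optimal items whose other items have a common gap in $(\epsilon,\min\{1,\gamma/(1-\gamma)\})$. A uniform guess gives the matching upper bound. ∎

**Proposition 4.2.** (a) Every $x\in\mathcal X_\beta(w)$ satisfies $\|x-w\|_\infty\le\beta$, so $\gamma_k\ge\Delta_{1,k}/2$.

The event $\{W(1)=1,\,W(2)=0\}$ has probability at least $\Delta_{1,2}$. Exchanging these two rewards on a part of this event reaches $w-\beta e_1+\beta e_2$ for every $\beta\le\Delta_{1,2}$. Thus $\gamma_2=\Delta_{1,2}/2$, and for larger $\beta$ item 2 becomes the unique apparent best item.

Now let $\beta=\Delta_{1,k}/(2-w(k))\le w(1)$. With probability $\beta W(1)/w(1)$, set reward 1 to $0$ and all other rewards to $1$. For $2\le j\le k$,

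$$
x_j=w(j)+\beta(1-w(j))\ge w(k)+\beta(1-w(k))=w(1)-\beta=x_1 .
$$

(b) Suppose some $x\in\mathcal X_\gamma(w)$ has $x_j\ge x_1$ on a set $B$ of $m\ge1$ suboptimal items. Let $\bar Z$ be the fraction of zeros in $B$. Apply (5.1) to $\lambda=\mathbf 1_B/m-e_1$. It gives an $f$ with mean $\gamma$ such that

$$
\mathbb E\big[f\,(W(1)+\bar Z)\big]\ge\Delta=\gamma(1+\theta).
$$

Hence $\mathbb E[f\bar Z]/\gamma\ge\theta$. As in Appendix B.1, Jensen's inequality gives, for all $\eta>0$,

$$
\eta m\theta\le\log(1/\gamma)+m\log\big(p+(1-p)e^\eta\big).
$$

Optimizing over $\eta$ yields $m\,\mathrm{kl}(\theta,1-p)\le\log(1/\gamma)$.

Conversely, take $m\le L-1$ suboptimal items and suppose $p\,\mathbb P[\bar Z\ge\theta]\ge\gamma$. Overwrite with a constant probability on $\{W(1)=1,\ \bar Z\ge\theta\}$, chosen so that the total probability is $\gamma$. An overwrite sets reward 1 to $0$ and the $m$ chosen rewards to $1$. Each chosen item then has

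$$
x_j\ge p+\gamma\theta=p+\Delta-\gamma=x_1 .
$$

By Theorem A.2, for every $\eta>0$ there is $C_\eta$ such that $\mathbb P[\bar Z\ge\theta]\ge\exp\big(-m[\mathrm{kl}(\theta,1-p)+\eta]-C_\eta\big)$ for all $m\ge1$. So the supposition holds for all $m\le(1-o(1))\log(1/\Delta)/\mathrm{kl}(\theta,1-p)$. ∎

**Proposition 4.3.** By the proof of Theorem 4.2, item 1 has empirical rank at most $k^*(w,\gamma)$ with probability $1-o(1)$. The harmonic lottery is therefore $1/\mathsf H_L$-competitive.

For the converse, put $g_j=10^{j-L-1}$ and $x_j=1/2-g_j$. For each $k\in[L]$, consider the instance obtained from $x$ by raising coordinate $k$ to $1/2$, with CPS $2g_k$. Item $k$ is its unique best item. If $k<L$, the item of rank $k+1$ has gap $10g_k$. Proposition 4.2(a) thus gives $k^*\le k$.

By overwriting with probability $g_k$ per step, the adversary makes the observations follow the means $x$. His budget suffices with probability $1-o(1)$.

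An $\alpha$-competitive algorithm must therefore output item $k$ with probability at least $\alpha/k-o(1)$ on the uncorrupted instance $x$. Summing over $k$ gives $\alpha\mathsf H_L\le1$. ∎
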